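# THE METHOD OF REGULARIZATION UNDER NORM LOSS WHEN ONLY THE ERROR COVARIANCE IS KNOWN

Claude

*Autonomous unpublished manuscript*

Short Title. REGULARIZATION UNDER NORM LOSS

## SUMMARY

The mean of a stochastic process is estimated over an ellipsoid, and the risk is maximized over all error laws with a given covariance. When the loss is the square of any separable Banach space norm, a weighted method of regularization is minimax among all estimators to within the factor 4. No smaller universal factor holds for linear estimators. For the squared uniform norm, a first order autoregressive covariance and a fixed bound on $\int f''^2$, the minimax risk is asymptotic to $4\sigma^2\log^2(1/\sigma)/(9\pi^2)$ as the noise level $\sigma$ tends to 0. Ordinary regularization attains this value after retuning. With the tuning that is minimax linear at each point, its asymptotic efficiency is $4/9$.

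KEY WORDS AND PHRASES: Adaptation, autoregressive covariance, least favorable errors, method of regularization, minimaxity, shot noise, uniform norm.

AMS Subject Classification: Primary 62C20, 62M09; Secondary 62G08, 62G35, 47B10.

## 1 Introduction

Let $Y(t)=f(t)+\sigma\varepsilon_t$ be recorded for $0\le t\le1$, where $\int_0^1f''(t)^2dt\le\delta^2$. Of the error process we know only that it has mean 0 and the first order autoregressive covariance $K(s,t)=e^{-\beta|s-t|}/(2\beta)$. Write $(\cdot,\cdot)_K$ for the inner product of the reproducing kernel Hilbert space (RKHS) of $K$. The *method of regularization* (MOR) estimates $f$ by the solution $\hat f_\alpha$ of

$$\min_h\ \alpha\int_0^1h''(t)^2dt+(h,h)_K-2(h,Y)_K. \tag{1.1}$$

Li (1981) proved that for $\alpha=\sigma^2/\delta^2$ the value $\hat f_\alpha(t)$ is the minimax linear estimator of $f(t)$ at every $t$. From this he obtained a global optimality property for the criterion $\max_tE(\hat f(t)-f(t))^2$. He also noticed that, in more general models, two error processes with the same covariance may differ as to whether the MOR has a solution.

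We ask what remains of the global optimality when *the maximum over $t$ is moved inside the expectation*. The risk of a linear estimator is then no longer determined by the covariance. Since the model specifies nothing else, we take the worst case over all error laws with covariance $K$. We also allow nonlinear estimators $d$. For fixed $\beta$ and $\delta$ we find

$$\inf_d\ \sup_f\ \sup_{\text{laws}}\ E\max_t\,\bigl(d(Y)(t)-f(t)\bigr)^2\ \sim\ \frac4{9\pi^2}\,\sigma^2\log^2\frac1\sigma\qquad(\sigma\to0), \tag{1.2}$$

whereas under Gaussian errors the raw record $Y$ already has risk $O(\sigma^2)$. The MOR attains (1.2), constant included, with $\alpha=\sigma^{4/3}$. With $\alpha=\sigma^2/\delta^2$ its maximum risk is asymptotically $9/4$ times as large. The lower bound needs only one error law for each $\sigma$. That law is strictly stationary, has continuous paths, and may be disclosed to the statistician.

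Behind (1.2) lies a nonasymptotic fact about Li's general Hilbert space model. Let the loss be the square of a separable Banach space norm, and insert a suitable trace class weight in the fitting term of the MOR. The resulting linear estimator exists for every error law. *In the worst case over error laws it is minimax among all estimators to within the factor 4, and 4 is the best universal factor for linear estimators.* Moreover, any given estimator is matched within this factor by a single nonrandom choice of weights, for all radii $\delta$ at once. This bears on Li's question about cross-validation. If only the covariance is trusted, no data-driven rule can gain more than the factor 4 in maximum risk over a suitable fixed rule. Under Gaussian errors, in contrast, data-driven rules can be very effective (Li (1986); Armstrong, Kline and Sun (2023)).

Linear and nonlinear estimators have mostly been compared under Gaussian errors. There the factor 1.25 holds for one linear functional (Donoho (1994)), and for Euclidean loss with direct observations on orthosymmetric, quadratically convex sets (Donoho, Liu and MacGibbon (1990)). Under covariance assumptions, linear estimators are minimax for quadratic loss when the nonrandom parameter is unrestricted (Radner (1958); Semenikhin (2004)).

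The closest work is that of Juditsky and Nemirovski (2018), who also maximize the risk over error laws subject to a covariance bound. They assume that the parameter set and the dual unit ball of the loss are spectratopes. They then compute a linear estimator which is within a logarithmic factor of the Gaussian minimax risk. For ellipsoids we remove both the logarithm and the condition on the norm, but we give no algorithm, and our benchmark is the minimax risk over all laws. This change of benchmark is necessary, since Example 2 shows that the two minimax risks can differ by a power of $\sigma$.

Several of our tools are borrowed. Lemma 2.1 adapts the separation argument of Pietsch (1967) for 2-summing operators, and its easy half parallels Lemma 3.1 of Juditsky and Nemirovski. The projection argument in Theorem 2.1 comes from optimal recovery (Melkman and Micchelli (1979)). Rare large errors are a standard device for lower bounds under moment conditions (see Devroye, Lerasle, Lugosi and Oliveira (2016)). The squared logarithm is the one that Menchoff (1923) found for orthogonal series, and the constant $1/\pi$ is familiar from triangular truncation (Angelos, Cowen and Narayan (1992)). For white noise errors and the uniform norm we determine the minimax risk only up to the factor 4; the exact constant is left open.

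## 2 Main Result

We work in Li's model. Let $H_1,H_2$ be separable Hilbert spaces. Let $K$ be a covariance kernel on an index set $I$, with separable RKHS $H_3$. Let $T:H_1\to H_2$ and $A:H_1\to H_3$ be bounded linear maps such that

$$T\text{ is onto, and has a finite dimensional null space on which }A\text{ is one-to-one.} \tag{2.1}$$

For a known $\sigma>0$ we observe

$$Y=Af+\sigma\varepsilon. \tag{2.2}$$

The law of $\varepsilon$ belongs to the set $\mathcal P$ of all laws on $R^I$ with mean 0 and covariance $K$.

For $e=\sum c_iK(\cdot,t_i)$, a finite sum, $(e,Y)_K$ means $\sum c_iY(t_i)$. For general $e\in H_3$ it is the limit along a fixed sequence of such sums $e_n$ with $\|e_n-e\|_K\le2^{-n}$. The limit exists almost surely under every law in $\mathcal P$, so the statistic does not depend on the law.

We estimate $Lf$, where $L$ is a bounded linear map from $H_1$ into a separable Banach space $(Z,\|\cdot\|)$. An estimator is any measurable map $d:R^I\to Z$. For $\delta>0$ put $F_\delta=\{f:\|Tf\|_2\le\delta\}$ and

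$$R(d,f,P)=E_P\|d(Af+\sigma\varepsilon)-Lf\|^2,\qquad \rho(d,\delta)=\sup_{f\in F_\delta}\ \sup_{P\in\mathcal P}R(d,f,P).$$

Say that a finite family $h_1,\dots,h_n\in H_1$ is *hidden at radius $\delta$* if

$$\sum_j\|Th_j\|_2^2\le\delta^2\quad\text{and}\quad\sum_j(e,Ah_j)_K^2\le\sigma^2\|e\|_K^2\ \text{ for all }e\in H_3. \tag{2.3}$$

Let $V(\delta)$ be the supremum of $\sum_j\|Lh_j\|^2$ over such families. Restricting to $n=1$ would give the square of the usual modulus of continuity. Rescaling a family shows that

$$V(\delta)\le V(x)\le(x/\delta)^2V(\delta)\qquad(x\ge\delta). \tag{2.4}$$

Let $\tau\ge0$, and let $Q$ be a nonnegative trace class operator on $H_3$. Call the pair $(\tau,Q)$ *dominating* if

$$\|Lh\|^2\le\tau\|Th\|_2^2+(QAh,Ah)_K\qquad\text{for all }h\in H_1. \tag{2.5}$$

**Lemma 2.1.** *Under (2.1), $V(\delta)$ is finite and equals the minimum of $\tau\delta^2+\sigma^2\operatorname{tr}Q$ over dominating pairs.*

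Proof. Let $Q_0$ be the orthogonal projection onto the finite dimensional space $A(\ker T)$. Write $h=h_0+h_1$ with $h_0\in\ker T$ and $h_1\perp\ker T$. By (2.1), $\|h_1\|_1\le C\|Th\|_2$ and

$$\|h_0\|_1\le C\|Q_0Ah_0\|_K\le C'(\|Q_0Ah\|_K+\|Th\|_2).$$

So a large multiple of $(1,Q_0)$ is dominating. For any dominating pair, sum (2.5) over a hidden family and apply (2.3) to the eigenvectors of $Q$. This gives $V(\delta)\le\tau\delta^2+\sigma^2\operatorname{tr}Q<\infty$.

For the converse, let $\mathcal C$ be the set of pairs $\tau\ge0$, $Q\ge0$ with $\tau\delta^2+\sigma^2\operatorname{tr}Q\le V(\delta)$. Regard the trace class as the dual of the compact operators. Then $\mathcal C$ is convex and weak\* compact, and the functions

$$D_h(\tau,Q)=\tau\|Th\|_2^2+(QAh,Ah)_K-\|Lh\|^2$$

are affine and continuous on it. By homogeneity, every finite family satisfies

$$\sum_j\|Lh_j\|^2\le V(\delta)\max\Bigl\{\delta^{-2}\sum_j\|Th_j\|_2^2,\ \ \sigma^{-2}\sup_{\|e\|_K\le1}\sum_j(e,Ah_j)_K^2\Bigr\}.$$

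The right side is the maximum over $\mathcal C$ of $\sum_j[\tau\|Th_j\|_2^2+(QAh_j,Ah_j)_K]$. Replacing $h_j$ by $\sqrt{p_j}\,h_j$, we see that every convex combination $\sum p_jD_{h_j}$ is nonnegative somewhere on $\mathcal C$. By the minimax theorem (Sion (1958)), any finitely many $D_h$ are nonnegative at a common point of $\mathcal C$. By compactness the same holds for all $D_h$. □

The *weighted MOR* is the problem

$$\min_{h\in H_1}J(h),\qquad J(h)=\tau\|Th\|_2^2+\|Q^{1/2}Ah-Q^{1/2}Y\|_K^2. \tag{2.6}$$

Here $Q^{1/2}Y=\sum\sqrt{q_i}\,(\phi_i,Y)_K\phi_i$, where $q_i$ and $\phi_i$ are the eigenvalues and orthonormal eigenvectors of $Q$. Since $\sum q_i<\infty$, the series converges in $H_3$ almost surely under every $P\in\mathcal P$. Li's problem corresponds formally to $Q=$ identity.

**Theorem 2.1.** *Let $(\tau,Q)$ be dominating. Under (2.2), with probability 1, $Lh_n$ converges to the same limit $d_{\tau,Q}(Y)$ along every minimizing sequence $h_n$ of (2.6). This limit is a bounded linear function of $Q^{1/2}Y$, and*

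$$R(d_{\tau,Q},f,P)\le\tau\|Tf\|_2^2+\sigma^2\operatorname{tr}Q\qquad(f\in H_1,\ P\in\mathcal P).$$

Proof. Put $Uh=(\sqrt\tau\,Th,\ Q^{1/2}Ah)\in H_2\oplus H_3$. Let $\Pi$ be the orthogonal projection onto the closure of the range of $U$. By (2.5), $L=MU$ for a linear contraction $M$ from that closure into $Z$.

With $w=(0,Q^{1/2}Y)$ we have $J(h)=\|Uh-w\|^2$. Hence $h_n$ is minimizing exactly when $Uh_n\to\Pi w$, and then $Lh_n\to M\Pi w$. The error is

$$M\Pi w-Lf=M\Pi(w-Uf)=M\Pi\bigl(-\sqrt\tau\,Tf,\ \sigma Q^{1/2}\varepsilon\bigr).$$

Its squared norm is at most $\tau\|Tf\|_2^2+\sigma^2\|Q^{1/2}\varepsilon\|_K^2$, and $E\|Q^{1/2}\varepsilon\|_K^2=\operatorname{tr}Q$. □

The next lemma supplies the error laws for the lower bounds.

**Lemma 2.2.** *Let $\xi$ be a centered random element of $H_3$ with finitely many values, such that $E(e,\xi)_K^2\le\sigma^2\|e\|_K^2$ for all $e$. There is a centered Gaussian process $\zeta$, independent of $\xi$, for which the law of $(\xi+\zeta)/\sigma$ is in $\mathcal P$. Moreover, for all $d$ and $f$,*

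$$\sup_{P\in\mathcal P}R(d,f,P)\ge E\|d(Af+\xi)-Lf\|^2. \tag{2.7}$$

Proof. Taking $e=\sum c_iK(\cdot,t_i)$ shows that $\sigma^2K(s,t)-E\xi(s)\xi(t)$ is nonnegative definite. Let $\zeta$ have this covariance. If $B$ is an independent Bernoulli variable with mean $\eta$, then $\xi+\eta^{-1/2}B\zeta$ also has covariance $\sigma^2K$. It equals $\xi$ on $\{B=0\}$. Letting $\eta\to0$ gives (2.7). □

**Theorem 2.2.** *Assume (2.1) and (2.2).*

*(a) For each $\delta>0$, a minimizing pair $(\tau,Q)$ in Lemma 2.1 satisfies*

$$\tfrac14V(\delta)\ \le\ \sup_{P\in\mathcal P}\,\inf_d\,\sup_{f\in F_\delta}R(d,f,P)\ \le\ \inf_d\rho(d,\delta)\ \le\ \rho(d_{\tau,Q},\delta)\ \le\ V(\delta).$$

*(b) For every estimator $d$ there is one dominating pair $(\tau,Q)$ such that*

$$\rho(d_{\tau,Q},\delta)\le4\rho(d,\delta)\qquad\text{for all }\delta>0.$$

Proof. (a) Only the first inequality remains to be shown. Take a family hidden at a radius $x<\delta$. Choose $p_j>0$ with $\sum p_j=1$ and $p_j\ge\|Th_j\|_2^2/\delta^2$. Let $g$ take each of the values $\pm h_j/\sqrt{p_j}$ with probability $p_j/2$. Then $g\in F_\delta$ and $E\|Lg\|^2=\sum\|Lh_j\|^2$.

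Let $g'$ be an independent copy of $g$. By (2.3), Lemma 2.2 applies to $\xi=Ag'$. Use the resulting error law, and use the law of $g$ as a prior. The observation $Y=Ag+Ag'+\zeta$ is symmetric in $g$ and $g'$, so every $d$ has Bayes risk

$$\tfrac12E\bigl(\|d(Y)-Lg\|^2+\|d(Y)-Lg'\|^2\bigr)\ge\tfrac14E\|Lg-Lg'\|^2\ge\tfrac14E\|Lg\|^2.$$

The last step is Jensen's inequality, since $Eg'=0$. Take the supremum over families, and let $x\uparrow\delta$ using (2.4).

(b) We may assume that $\rho(d,\delta)$ is finite for some $\delta$. Then the numbers

$$\rho_0=\sup_PR(d,0,P),\qquad b=\inf_{\delta>0}\rho(d,\delta)/\delta^2$$

are finite, and $\max\{\rho_0,b\delta^2\}\le\rho(d,\delta)$ for all $\delta$.

Let $x<\delta$ and $x/\delta<\theta\le1$, and take a family hidden at radius $x$. Choose $p_j>0$ with $\sum p_j=\theta^2$ and $p_j\ge\|Th_j\|_2^2/\delta^2$. Let $g$ take each of the values $\pm h_j/\sqrt{p_j}$ with probability $p_j/(2\theta^2)$. Again $g\in F_\delta$.

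We apply (2.7) twice. First take $f=0$, and let $\xi$ be $Ag$ with probability $\theta^2$ and 0 otherwise. Next take $\xi=0$, and let $f$ range over the values of $g$. We obtain

$$\rho_0\ge\theta^2E\|d(Ag)\|^2,\qquad\rho(d,\delta)\ge E\|d(Ag)-Lg\|^2.$$

Since $\theta^2E\|Lg\|^2=\sum\|Lh_j\|^2$, Minkowski's inequality and the limit $\theta\downarrow x/\delta$ give

$$V(x)^{1/2}\le\rho_0^{1/2}+(x/\delta)\,\rho(d,\delta)^{1/2}\qquad(0<x<\delta). \tag{2.8}$$

Letting $x\uparrow\delta$ gives $V(\delta)\le4\rho(d,\delta)$. By (2.4), it follows that $V(x)\le4x^2\rho(d,\delta)/\delta^2$ for $x\ge\delta$. Combine this with (2.8) and take the infimum over $\delta$ to get

$$V(x)\le4\max\{\rho_0,\,bx^2\}\qquad\text{for all }x>0.$$

Let $r>\rho_0$ and $s>b$. Lemma 2.1, applied at $x^2=r/s$, yields a dominating pair with

$$\tau/s+\sigma^2\operatorname{tr}Q/r\le4.$$

The sets of such pairs are weak\* compact, and they decrease as $r\downarrow\rho_0$ and $s\downarrow b$. A pair in their intersection satisfies $\tau\delta^2+\sigma^2\operatorname{tr}Q\le4\max\{\rho_0,b\delta^2\}$ for all $\delta$. Theorem 2.1 completes the proof. □

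**Example 1.** Ridge regression: the factor 4 is sharp, and the weights are needed.

Let $H_1=H_2=H_3=R^n$, and let $K$, $A$ and $T$ be identity matrices. Take $\delta=1$, $\sigma^2=n^{-1/2}$, $L=$ identity, and the maximum norm on $Z=R^n$.

Let $d$ truncate each coordinate of $Y$ to $[-\frac12,\frac12]$. A coordinate with $|f_j|\le\eta$ has error at most $\frac12+\eta$. There are at most $\eta^{-2}$ other coordinates, and each has error at most $\frac12+\sigma|\varepsilon_j|$. Hence $\rho(d,1)^{1/2}\le\frac12+\eta+\sigma/\eta$. With $\eta=\sqrt\sigma$ we get $\rho(d,1)\le\frac14+o(1)$ as $n\to\infty$.

Now suppose that an affine estimator $a+BY$ has maximum risk at most $(1-\eta)^2$, where $0<\eta<1$. Let $u_j$ be the coordinate vectors. Applying (2.7) with $f=\pm u_j$ and $\xi=0$ gives $B_{jj}\ge\eta$ for every $j$. If $f=0$ and $\varepsilon$ is uniform on the points $\pm\sqrt n\,u_j$, the risk is then at least $\sigma^2\sum B_{jj}^2\ge\sqrt n\,\eta^2$. This is impossible for large $n$. Thus the affine minimax risk is at least $1-o(1)$, and the factor 4 cannot be lowered.

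To see the need for $Q$, take instead the Euclidean norm, $L=\operatorname{diag}(k,1,\dots,1)$, $\sigma=1/k$ and $n=k^4$. The unweighted MOR gives $cLY$ with $c=1/(1+\alpha)$. Its maximum risk is at least $(1-c)^2k^2+c^2k^2\ge k^2/2$. The estimator $(kY_1,0,\dots,0)$ has maximum risk at most 2.

**Example 2.** Uniform error on the circle.

Let $H_1$ be the periodic Sobolev space of order $m\ge1$, and let $Tf=f^{(m)}$. Let $L$ be the inclusion into the continuous functions. We observe the Fourier coefficients $f_k+\sigma\varepsilon_k$, where $\varepsilon_{-k}=\bar\varepsilon_k$ and $E\varepsilon_k\bar\varepsilon_l=S_k1_{\{k=l\}}$. Assume $S_k\asymp(1+|k|)^{-2\nu}$ with $0\le\nu\le m$. Thus $\|h\|_K^2=\sum|h_k|^2/S_k$.

Put $a_k=(2\pi k)^{2m}$ and

$$g_k=\min\{\sigma\sqrt{S_k},\ \kappa/a_k\},\qquad\Gamma=\sum_kg_k,$$

where $\kappa/a_0=\infty$ and $\kappa$ is chosen so that $\sum a_kg_k^2=\delta^2$. We claim that $V(\delta)=\Gamma^2$.

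Take the $2n+1$ equally spaced translates of $(2n+1)^{-1/2}\sum_{|k|\le n}g_ke^{2\pi ikt}$. They satisfy (2.3), because the second sum there equals $\sum_{|k|\le n}|e_k|^2g_k^2/S_k^2$. Their squared uniform norms add up to $(\sum_{|k|\le n}g_k)^2$. Hence $V(\delta)\ge\Gamma^2$.

Conversely, write $1/g_k=a_k/\kappa+w_k$ with $w_k\ge0$. By the Cauchy–Schwarz inequality,

$$\|h\|_\infty^2\le\Gamma\sum|h_k|^2/g_k=(\Gamma/\kappa)\|Th\|_2^2+\Gamma\sum w_k|h_k|^2.$$

This defines a dominating pair. Since $g_k^2=\sigma^2S_k$ whenever $w_k>0$, it has $\tau\delta^2+\sigma^2\operatorname{tr}Q=\Gamma\sum(a_k/\kappa+w_k)g_k^2=\Gamma^2$. The claim follows.

The corresponding weighted MOR multiplies the $k$th observed coefficient by

$$\bigl(1-\sigma a_k\sqrt{S_k}/\kappa\bigr)_+ .$$

It is defined even for $\nu=m$, where the unweighted MOR fails under Gaussian errors (compare Example 3 of Li (1981)).

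For fixed $\delta$ and $\sigma\to0$, the two terms defining $g_k$ cross at $|k|\asymp N=\sigma^{-2/(2m-2\nu+1)}$, and $\Gamma\asymp\sigma\sum_{1\le k\le N}k^{-\nu}$. The minimax risk is therefore of order $\sigma^2N^{2-2\nu}$ if $\nu<1$, $\sigma^2\log^2N$ if $\nu=1$, and $\sigma^2$ if $\nu>1$. For white noise the order is $(\sigma^2)^{(2m-1)/(2m+1)}$, against $(\sigma^2\log(1/\sigma))^{(2m-1)/(2m)}$ under Gaussian errors (see Tsybakov (1998)).

**Example 3.** Robust regression with autoregressive covariance.

We return to the interval $[0,1]$ and the kernel of the Introduction, where the factor 4 disappears in the limit. Let $H_1$ be the Sobolev space of integer order $m\ge2$, and let $Tf=f^{(m)}$. Let $A$ and $L$ be the inclusions into $H_3$ and $Z=C[0,1]$. Here

$$\|h\|_K^2=\int_0^1(h'^2+\beta^2h^2)+\beta\bigl(h(0)^2+h(1)^2\bigr),\qquad K(s,t)=\frac1{2\pi}\int\frac{e^{i\omega(s-t)}}{\beta^2+\omega^2}\,d\omega.$$

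The map $A$ is Hilbert–Schmidt, so $A^*Y$ is an element of $H_1$ almost surely under every $P\in\mathcal P$ (Li (1981), Theorem 2.3). Problem (1.1), with $h^{(m)}$ in place of $h''$, therefore has the solution

$$\hat f_\alpha=W_\alpha Y,\qquad W_\alpha=(\alpha T^*T+A^*A)^{-1}A^*.$$

Below, $C$ denotes constants depending only on $m$ and $\beta$.

**Lemma 2.3.** *In Example 3 let $\alpha=\Omega^{2-2m}$ with $\Omega\ge1$. For all $f\in H_1$ and $P\in\mathcal P$,*

$$\|f-W_\alpha f\|_\infty\le C\Omega^{1/2-m}\|f^{(m)}\|_2, \tag{2.9}$$

$$\bigl(E_P\|W_\alpha\varepsilon\|_\infty^2\bigr)^{1/2}\le\pi^{-1}\log\Omega+C. \tag{2.10}$$

Proof. For $y\in H_3$, the function $h=W_\alpha y$ minimizes $\alpha\|h^{(m)}\|_2^2+\|h-y\|_K^2$, and

$$(y-h,v)_K=\alpha\int_0^1h^{(m)}v^{(m)}\qquad(v\in H_1). \tag{2.11}$$

Take $y=K_t=K(\cdot,t)$. Since $W_\alpha$ is symmetric on $H_3$, we have $(f-W_\alpha f)(t)=(K_t-h,f)_K$. By (2.11) and the minimizing property,

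$$(f-W_\alpha f)(t)^2\le\alpha\|f^{(m)}\|_2^2\ \min_u\bigl\{\alpha\|u^{(m)}\|_2^2+\|u-K_t\|_K^2\bigr\}.$$

Choose $u$ by restricting the Fourier integral for $K_t$ to $|\omega|\le\Omega$. Plancherel's theorem gives $\|u^{(m)}\|_2^2\le C\Omega^{2m-3}$ and $\|u-K_t\|_K^2\le C/\Omega$. So the minimum is at most $C/\Omega$, which proves (2.9).

Now let $\|y\|_K\le1$. Taking $v=h$ in (2.11) gives $\|h\|_K\le1$ and $\|h^{(m)}\|_2\le\Omega^{m-1}$. The interpolation inequality $\|h''\|_2\le C(\Omega\|h'\|_2+\Omega^{2-m}\|h^{(m)}\|_2)$ then gives $\|h''\|_2\le C\Omega$.

Put $b_k(h)=\int_0^1h'(s)e^{-2\pi iks}ds$. For $k\ne0$, the real and imaginary parts of $b_k(h)$ are at most $2^{-1/2}$ in absolute value. Integration by parts shows that they are also at most $C\Omega/|k|$.

For a bounded real linear functional $\ell$ on $H_1$, the variable $\ell(W_\alpha\varepsilon)$ has mean 0 and standard deviation $\sup_{\|y\|_K\le1}|\ell(W_\alpha y)|$. Hence

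$$\bigl(E|b_k(W_\alpha\varepsilon)|^2\bigr)^{1/2}\le\min\{1,\,C\Omega/|k|\}\qquad(k\neq0).$$

In the same way, $b_0(W_\alpha\varepsilon)$ and $\int_0^1W_\alpha\varepsilon$ have standard deviations at most $C$. Every $h\in H_1$ has the absolutely convergent expansion

$$h(t)=\int_0^1h+b_0(h)\bigl(t-\tfrac12\bigr)+\sum_{k\ne0}\frac{b_k(h)}{2\pi ik}\,e^{2\pi ikt}.$$

By Minkowski's inequality, the left side of (2.10) is at most

$$C+\sum_{k\ge1}\frac{\min\{1,C\Omega/k\}}{\pi k}\le\pi^{-1}\log\Omega+C.\qquad\square$$

**Theorem 2.3.** *In Example 3 fix $m\ge2$, $\beta>0$ and $\delta>0$, and let $\sigma\to0$. Put*

$$r_\sigma=\Bigl(\frac{2\sigma\log(1/\sigma)}{(2m-1)\pi}\Bigr)^2.$$

*(a) We have $\inf_d\rho(d,\delta)\sim r_\sigma$. Also $\rho(\hat f_\alpha,\delta)\sim r_\sigma$ for $\alpha=\sigma^{4(m-1)/(2m-1)}$.*

*(b) For $\alpha=\sigma^2/\delta^2$ we have $\rho(\hat f_\alpha,\delta)\sim\bigl(\frac{2m-1}{2m-2}\bigr)^2r_\sigma$.*

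*(c) For each $0<\gamma\le1$ there are laws $P_\sigma\in\mathcal P$ of strictly stationary processes with continuous paths, with the following property. If estimators $d_\sigma$ satisfy*

$$\sup_{f\in F_\delta}R(d_\sigma,f,P_\sigma)=O\bigl(\sigma^{2\gamma}\log^2(1/\sigma)\bigr),$$

*then $\liminf R(d_\sigma,f_0,P_\sigma)/r_\sigma\ge\gamma^2$ for every $f_0$ with $\|f_0^{(m)}\|_2<\delta$. The bound $\gamma^2$ is attained at $f_0=0$ by $\hat f_\alpha$ with $\alpha=\sigma^{4\gamma(m-1)/(2m-1)}$.*

*Parts (a) and (b) remain true if $\mathcal P$ is restricted to strictly stationary processes with continuous paths.*

Proof. By Lemma 2.3,

$$R(\hat f_\alpha,f,P)^{1/2}\le\frac\sigma\pi\log\Omega+C\sigma+C\Omega^{1/2-m}\|f^{(m)}\|_2.$$

All the upper bounds follow. For (a) and (c) take $\Omega=\sigma^{-2\gamma/(2m-1)}$, with $\gamma=1$ in (a). For (b) take $\Omega=(\delta/\sigma)^{1/(m-1)}$.

For the lower bounds we construct an error process from parameters $0<p<1$ and $1<a<\Omega$. Fix a smooth even function $\psi$, supported in $[-1,1]$, with $\psi(0)=1$ and $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt\ge0$. A normalized convolution square will do. Put

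$$g(t)=\int_a^\Omega\psi(st)\,\frac{ds}s,\qquad\text{so that}\qquad\hat g(\omega)=\int_a^\Omega\hat\psi(\omega/s)\,\frac{ds}{s^2}.$$

The function $g$ is smooth and supported in $[-1/a,1/a]$. Since $\int_0^\infty\hat\psi=\pi$, the substitution $u=|\omega|/s$ gives $0\le\hat g(\omega)\le\pi/|\omega|$. Also $\hat g\le\sup\hat\psi/a$. Thus

$$(\beta^2+\omega^2)\,\hat g(\omega)^2\le\pi^2+C_0/a^2,\qquad C_0=\beta^2(\sup\hat\psi)^2.$$

Define $c>0$ by $c^{-2}=p(\pi^2+C_0/a^2)$. Let $\{t_i\}$ be a Poisson process of rate $p$ on the line, and let $\{s_i\}$ be independent random signs. The shot noise $c\sum s_ig(t-t_i)$ has spectral density $pc^2\hat g(\omega)^2\le(\beta^2+\omega^2)^{-1}$.

Let $\zeta$ be an independent centered stationary Gaussian process whose spectral density is the difference of these two. It has a continuous version, because $E(\zeta_t-\zeta_s)^2\le|t-s|$. Then

$$\varepsilon_t=c\sum_is_ig(t-t_i)+\zeta_t$$

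is strictly stationary, has continuous paths, and has covariance exactly $K$. Call its law $P$. The bump $G=\sigma cg$ satisfies

$$G(0)=\sigma c\log(\Omega/a),\qquad\|G^{(m)}\|_2\le\sigma c\,\|\psi^{(m)}\|_2\int_a^\Omega s^{m-3/2}ds\le C\sigma c\,\Omega^{m-1/2}. \tag{2.12}$$

Only Poisson points in $[-1/a,1+1/a]$ affect the record. With probability $q=e^{-p(1+2/a)}$ there is no such point. With probability $pq$ there is exactly one and it lies in $[0,1]$. In that case $\sigma\varepsilon$ is distributed as $X+\sigma\zeta$, where $X=\pm G(\cdot-U)$, the sign is random, and $U$ is uniform on $[0,1]$. Note that $c\sqrt{pq}\to1/\pi$ when $p\to0$ and $a\to\infty$.

Suppose that all values of $f_0+X$ lie in $F_\delta$, and put $Y'=f_0+X+\sigma\zeta$. Use the one-point event under $f=f_0$, and the no-point event under $f=f_0+X$. For any $d$ this gives

$$R(d,f_0,P)\ge pq\,E\|d(Y')-f_0\|_\infty^2,\qquad\sup_{F_\delta}R(d,f,P)\ge q\,E\|d(Y')-f_0-X\|_\infty^2.$$

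Since $\|X\|_\infty\ge G(0)$, Minkowski's inequality yields

$$\sqrt{pq}\,G(0)\le R(d,f_0,P)^{1/2}+\Bigl(p\,\sup_{F_\delta}R(d,f,P)\Bigr)^{1/2}. \tag{2.13}$$

Write $\lambda=\log(1/\sigma)$. For (c), let $P_\sigma$ correspond to

$$p=\sigma^{2-2\gamma}/\lambda,\qquad a=\lambda,\qquad\Omega=\sigma^{-2\gamma/(2m-1)}/\lambda.$$

By (2.12), $\|G^{(m)}\|_2=O(\lambda^{1-m})\to0$, so (2.13) applies for small $\sigma$. Its left side is asymptotic to $\gamma\sqrt{r_\sigma}$. Under the hypothesis of (c), its last term is $O(\sigma\sqrt\lambda)=o(\sqrt{r_\sigma})$. This proves (c).

With $\gamma=1$ and $f_0=0$, (2.13) shows that every $d$ satisfies

$$\sup_{F_\delta}R(d,f,P_\sigma)\ge\frac{pq\,G(0)^2}{(1+\sqrt p)^2}\sim r_\sigma.$$

This completes (a).

For (b), take $p=1/\lambda$, $a=\lambda$, $\Omega=(\delta/\sigma)^{1/(m-1)}$ and $f=0$. Use the one-point event and average over the sign of $X$. By convexity, (2.9) and (2.12), for small $\sigma$ we have

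$$R(\hat f_\alpha,0,P)\ge pq\,E\|W_\alpha X\|_\infty^2\ge pq\,\sigma^2c^2\bigl(\log(\Omega/a)-C\bigr)^2\sim\frac{\sigma^2\lambda^2}{(m-1)^2\pi^2}.$$

This is the value stated in (b). □

The case $m=2$ gives (1.2) and the efficiency $4/9$. Part (c) with $\gamma=1$ rules out superefficiency. Under $P_\sigma$, an estimator that attains the minimax rate cannot improve on the minimax constant at any fixed interior point of $F_\delta$, not even at $f_0=0$.

**Remark.** Theorem 2.2(a) extends in two directions, with constants that we do not claim to be sharp.

First, consider the unsquared loss $\|d(Y)-Lf\|$ used by Juditsky and Nemirovski (2018). Take a family hidden at radius $\delta$ with all $Lh_j\ne0$, and put $v=\sum\|Lh_j\|^2$. Choose probabilities

$$p_j\ge\tfrac12\bigl(\|Th_j\|_2^2/\delta^2+\|Lh_j\|^2/v\bigr),$$

and let $g$ take each of the values $\pm h_j/\sqrt{2p_j}$ with probability $p_j/2$. Then $g\in F_\delta$, $\|Lg\|^2\le v$ and $E\|Lg\|^2=v/2$. Hence $E\|Lg\|\ge\sqrt v/2$. The symmetry argument of Theorem 2.2(a) bounds the minimax risk below by $\sqrt{V(\delta)}/4$, while the weighted MOR has maximum risk at most $\sqrt{V(\delta)}$.

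Second, let $H_1$ be any separable normed space, and replace $\|Tf\|_2$ throughout by any continuous seminorm. In place of (2.1), assume that $V(\delta)<\infty$. The separation argument and the lower bounds used no inner product on $H_1$ or $H_2$, so they are unchanged. Take a minimizing pair $(\tau,Q)$. From a fixed dense sequence in $H_1$, select the first $\hat h$ with $J(\hat h)^{1/2}\le\inf J^{1/2}+\eta$. By (2.5) and the triangle inequality,

$$\|L\hat h-Lf\|\le J(\hat h)^{1/2}+J(f)^{1/2}\le2J(f)^{1/2}+\eta,$$

and $EJ(f)\le V(\delta)$ on $F_\delta$. Letting $\eta\to0$, we conclude that for every such symmetric convex class

$$\tfrac14V(\delta)\le\inf_d\rho(d,\delta)\le4V(\delta).$$

The upper bound again comes from weighted regularization, which is now nonlinear.
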